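\documentclass[oneside,a4paper,leqno,11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\Z{\mathbb{Z}}
\def\I{\mathbf{1}}
\def\F{\mathcal{F}}
\def\C{\mathcal{C}}
\def\T{\mathcal{T}}
\def\eps{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\parskip5pt
\title{Confidence bands for the gamma kernel density estimator in ergodic processes: Pareto tails and exceptional sample sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} Rosa and Nogueira (\cite{RN}) proved that the gamma kernel density estimator of a stationary ergodic process has the same pointwise normal limit as for independent data. Their only quantitative dependence hypothesis is that sums of $m$ consecutive conditional densities have variance at most $\Lambda m$. We determine how far this result extends to simultaneous confidence bands, for bandwidths $n^{-\alpha}$ with $\frac25<\alpha<1$, on a compact subinterval of $]0,+\infty[$ where the twice differentiable density is positive. For every $\Lambda>0$ we construct a process satisfying their hypotheses whose normalized maximal deviation does not have the Gumbel limit: along a subsequence, it exceeds a large level $z$ with probability of order at least $\Lambda/z$. Conversely, the maximal deviation is always tight, and its limiting tail is of order at most $\Lambda/z$ as $z\to+\infty$. Its law is within any given distance of the Gumbel law for all but $O(N/\log N)$ of the first $N$ sample sizes, and this order is also attained.

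\section{Introduction}

The gamma kernel estimator of Chen (\cite{Chen}) is a standard tool for densities supported on the half-line. For independent observations, consistency and pointwise limit laws are given by Shi and Song (\cite{SS}), and minimax properties by Ouimet (\cite{Ouimet}). For time series, ergodicity alone does not allow consistent density estimation (cf. Adams and Nobel (\cite{AN})). A line of work started by Gy\"orfi (\cite{Gyorfi}) therefore places assumptions on the conditional density $f_t$ of $X_t$ given the past.

In this framework, and following Chaubey et al. (\cite{CLS}), Rosa and Nogueira (\cite{RN}) obtained uniform consistency and pointwise asymptotic normality of the gamma kernel estimator. Their central limit theorem rests on their hypothesis (H8), which states that, for some constant $\Lambda$,
\begin{equation}\label{H8}
\sup_{y\ge0}\ E\Big(\sum_{t=1}^m f_t(y)-mf(y)\Big)^2\le\Lambda m,\qquad m\in\N .
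\end{equation}
The limit is that of the independent case and does not involve $\Lambda$. Pointwise confidence intervals can thus be computed as if the data were independent.

It is natural to ask whether the same holds for confidence bands. For independent data and convolution kernels, Bickel and Rosenblatt (\cite{BR}) showed that the normalized maximal deviation has a Gumbel limit. Neumann (\cite{Neumann}) transferred the independent theory to absolutely regular processes by strong approximation. The result closest to our question is that of Liu and Wu (\cite{LW}), who obtain the Gumbel limit without mixing, under conditions on physical dependence coefficients and on the form or regularity of the conditional law. Different limits occur under long memory (cf. Cs\"org\H{o} and Mielniczuk (\cite{CM})), where already the pointwise behaviour can change. To our knowledge, neither a limit theorem nor a counterexample was available under (\ref{H8}).

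We show that (\ref{H8}) is a borderline condition for bands. Let $T_n$ be the normalized maximal deviation over a compact subinterval of $]0,+\infty[$ where $f$ is positive, with $f''$ bounded and bandwidth $n^{-\alpha}$, $\frac25<\alpha<1$. We prove three statements, each with matching lower and upper bounds.
\begin{enumerate}
\item[(i)] The sequence $(T_n)$ is always tight, but its worst limiting tail is of order $\Lambda/z$ instead of $e^{-z}$. For small $\beta$, a band with asymptotic coverage at least $1-\beta$ for all processes satisfying (\ref{H8}) needs a critical value of order $\Lambda/\beta$, instead of $\log(1/\beta)$.
\item[(ii)] The Gumbel approximation errs by more than a given $\eps$ for at most $O(N/\log N)$ of the first $N$ sample sizes. This order is attained.
\item[(iii)] Discarding a uniformly distributed number of observations, between $0$ and $r_n\le n/2$, restores the Gumbel limit for all these processes if and only if $r_n\log n/n\to+\infty$.
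\end{enumerate}

The lower bounds come from a process which locates the largest deviation of its own recent past and, for a short time, slightly increases its conditional density there. Superposing coboundaries on widely separated time scales is a familiar way to build stationary counterexamples (cf. Voln\'y and Samek (\cite{VS})); our addition is the feedback from the location of the maximum. The upper bounds use the soft local time coupling of Popov and Teixeira (\cite{PT}), which de Bernardini et al. (\cite{BGP}) applied to compare Markov chains with independent samples. They also use an elementary form of the principle that the location of a Gaussian maximum is unstable under small perturbations (cf. Chatterjee (\cite{Chatterjee})).

Section \ref{Sec2} sets out the hypotheses and the statistic. Section \ref{Sec3} states the results and discusses their scope. Section \ref{Sec4} contains the proofs, followed by the lemmas on which they rely.

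\section{Assumptions and notations}\label{Sec2}

Throughout, we fix an interval $\Delta=[x_0,x_1]$ with $0<x_0<x_1$, a number $\alpha\in\,]\frac25,1[$ and a probability density $f$ supported on $[0,+\infty[$. We put $h_n=n^{-\alpha}$ and $b_n=\sqrt{h_n}$.

Let $\{X_t,t\in\Z\}$ be strictly stationary and ergodic with marginal density $f$. Let $\F_t$ be generated by $\{X_s,s\le t\}$ or, as in \cite{RN}, by $\{(X_s,Y_s),s\le t\}$ for a jointly stationary and ergodic process $(X,Y)$. The gamma kernel estimator is
$$D_n(x)=\frac1n\sum_{t=1}^nK_{n,x}(X_t),\qquad K_{n,x}(y)=\frac{y^{x/h_n}\,e^{-y/h_n}}{\Gamma(x/h_n+1)\,h_n^{x/h_n+1}}\ \I\{y\ge0\}.$$
We denote by $C_0(\R)$ the space of continuous functions vanishing at infinity, by $\|\cdot\|_I$ the supremum norm on a set $I$, and by $\|\cdot\|_p$ the norm of $L^p(P)$. The hypotheses are the following.
\begin{enumerate}
\item[(A1)] $f\in C_0(\R)$, $f''$ is continuous and bounded on $[0,+\infty[$, and $f>0$ on $\Delta$.
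\item[(A2)] $X_t$ has a conditional density $f_t\in C_0(\R)$ given $\F_{t-1}$.
\item[(A3)] $H_m=\sum_{t=1}^m(f_t-f)$ satisfies $\|H_m(y)\|_2^2\le\Lambda m$ for all $m\in\N$ and $y\ge0$.
\item[(A4)] Almost surely, $\frac1n\sum_{t=1}^nf_t\to f$ in $C_0(\R)$, and $\frac1n\sum_{t=1}^nf_t^2$ converges in $C_0(\R)$.
\end{enumerate}
Condition (A1) is always in force. We write $\mathcal P(\Lambda)$ for the class of processes with marginal density $f$ that satisfy (A2), (A3) and (A4).

On this class, Theorem 3.3 of \cite{RN} states that
$$Z_n(x)=\Big(\frac{2\,n\,b_n\sqrt{\pi x}}{f(x)}\Big)^{1/2}\big(D_n(x)-f(x)\big)$$
is asymptotically standard normal for each $x\in\Delta$. For large $n$ we define
$$a_n=\Big(2\log\frac{\sqrt2\,(\sqrt{x_1}-\sqrt{x_0})}{\pi\,b_n}\Big)^{1/2},\qquad T_n=a_n\big(\|Z_n\|_\Delta-a_n\big).$$
Thus $a_n^2=\alpha\log n+O(1)$, and $\{T_n\le z\}$ is the event that the band with critical value $z$ covers $f$ on $\Delta$. Finally, let
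$$G(z)=\exp(-e^{-z}),\qquad d_n=\sup_{z\in\R}|P(T_n\le z)-G(z)|.$$

The letters $c$ and $C$ denote positive constants depending only on $f$, $\Delta$ and $\alpha$. The symbols $O$ and $o$, and the meaning of ``large $n$'', may also depend on the other quantities held fixed.

\section{Main results}\label{Sec3}

\subsection{The tail of the maximal deviation}

We begin with the example.

\begin{theorem}\label{Tlow}
For each $\delta\in\,]0,1[$ there is $c_\delta>0$, depending only on $\delta,f,\Delta,\alpha$, with the following property. For every $\Lambda>0$ and every infinite set $\mathcal N\subset\N$, there are a process in $\mathcal P(\Lambda)$, with its natural filtration and with $|f_t-f|\le\delta f$, and an increasing sequence $(n_k)$ in $\mathcal N$ such that, for every $z\ge1$,
$$\liminf_{k\to+\infty}\ \min\Big\{P(T_m>z):\ n_k-\frac{z\,n_k}{\log n_k}\le m\le n_k\Big\}\ \ge\ \min\Big\{1-\delta,\ \frac{c_\delta\Lambda}{z}\Big\}.$$
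\end{theorem}

Since $1-G(z)\le e^{-z}$, the Gumbel limit fails however small $\Lambda$ is. If $\Lambda\ge z/c_\delta$, the coverage of the band with critical value $z$ is asymptotically at most $\delta$ along $(n_k)$. The next theorem shows that no process has a limiting tail of larger order.

\begin{theorem}\label{Tup}
Under (A1) to (A3), the sequence $(T_n)$ is tight and
$$\limsup_{n\to+\infty}P(T_n>z)\le C\Big(e^{-z/2}+\frac\Lambda z\Big),\qquad z\ge1.$$
\end{theorem}

\subsection{The exceptional sample sizes}

In Theorem \ref{Tlow} the failure occurs on runs of sample sizes whose length is of order $n/\log n$. For every process, it is confined to a few such runs.

\begin{theorem}\label{Texc}
Assume (A1) to (A3) and let $\eps>0$. There is an integer $L$, depending only on $\eps,\Lambda,f,\Delta,\alpha$, such that for all large $N$ the set $\{n\in[N,2N]:d_n>\eps\}$ is covered by $L$ intervals of length $LN/\log N$.
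\end{theorem}

\begin{corollary}\label{Cor}
Let $\Lambda>0$.
\begin{enumerate}
\item[a)] Let $z_\beta$ be the infimum of the $z\ge1$ such that $\limsup_nP(T_n>z)\le\beta$ for every process in $\mathcal P(\Lambda)$. Then $c\Lambda/\beta\le z_\beta\le C\Lambda/\beta$ for all sufficiently small $\beta>0$.
\item[b)] For every process in $\mathcal P(\Lambda)$ and every $\eps>0$,
$$\#\{n\le N:d_n>\eps\}=O(N/\log N).$$
For some process in $\mathcal P(\Lambda)$ and some $\eps>0$, this number is not $o(N/\log N)$.
\item[c)] Let $0\le r_n\le n/2$ be integers, and let $\nu_n$ be uniform on $\{n-r_n,\dots,n\}$ and independent of the data. Then $T_{\nu_n}$ converges in law to $G$ for every process in $\mathcal P(\Lambda)$ if and only if $r_n\log n/n\to+\infty$.
\end{enumerate}
\end{corollary}

\subsection{Comments on the assumptions}

Conditions (A1) to (A4) are the requirements of Theorem 3.3 of \cite{RN} on the process $X$. The range $\frac25<\alpha<1$ is the one in which that theorem (for $x>0$) and their uniform consistency theorem for $D_n$ both apply. Adding an independent i.i.d. response with a bounded, absolutely continuous law to our example gives a process satisfying all of their hypotheses (H1) to (H8).

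The exponent $2$ in (A3) is essential. If $\sup_y\|H_m(y)\|_p=O(\sqrt m)$ for some $p>2$, and in particular for independent data, Lemmas \ref{Lgauss} a) and \ref{Lcoup} c), d) give $d_n\to0$.

The following heuristic explains the orders of magnitude. A point that carries the maximum $un/\log n$ steps before the end of the sample loses about $u$, on the scale of $T_n$, during the remaining steps. Condition (A3) allows the conditional densities to add about $\sqrt{\Lambda u/q}$ at one point during these steps, on an event of probability $q$. A net gain of $z$ is therefore possible when $u$ is of order $z$ and $q$ is of order $\Lambda/z$.

By Theorem \ref{Tup}, $\|D_n/f-1\|_\Delta=O_P(a_n/\sqrt{nb_n})$. Replacing $f$ by $D_n$ in the normalizing factor of $Z_n$ thus changes $T_n$ by $o_P(1)$.

Our lower bounds concern bands based on $T_n$, and the example depends on $\alpha$ and $\Delta$. We do not treat the boundary point $x=0$ or the regression estimator.

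\section{Appendix}\label{Sec4}

We first introduce the notation used in the proofs. Time intervals are intervals of integers. We write $\langle\varphi,\psi\rangle=\int\varphi\psi\,dy$ and $|\varphi|_2=\langle\varphi,\varphi\rangle^{1/2}$. For a finite set $J$ of times, put
$$g_{n,x}=\Big(\frac{2b_n\sqrt{\pi x}}{f(x)}\Big)^{1/2}K_{n,x},\qquad S_{n,J}(x)=\frac1{\sqrt n}\sum_{t\in J}\big(g_{n,x}(X_t)-\langle g_{n,x},f\rangle\big).$$
The density $K_{n,x}$ has mean $x+h_n$ and variance $xh_n+h_n^2$. By (A1), $\langle K_{n,x},f\rangle-f(x)=O(h_n)$ uniformly on $\Delta$, so that
\begin{equation}\label{bias}
\|Z_n-S_{n,]0,n]}\|_\Delta=O(n^{1/2-5\alpha/4})=o(1/a_n).
\end{equation}

Let $v(y)=2\,\mathrm{sgn}(y)\sqrt{|y|}$ and
$$\gamma_{n,x}(y)=\big(b_n\sqrt{\pi|y|}\big)^{-1/2}\exp\Big(-\frac{(v(y)-v(x))^2}{2b_n^2}\Big),\qquad y\in\R\setminus\{0\}.$$
Taking $v(y)$ as the variable of integration, we get
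\begin{equation}\label{cov}
\begin{aligned}
\langle\gamma_{n,x},\gamma_{n,x'}\rangle&=\exp\big(-(v(x)-v(x'))^2/(4b_n^2)\big),\\
|\gamma_{m,x}-\gamma_{n,x}|_2^2&=2-2\big(\cosh\log(b_m/b_n)\big)^{-1/2}\le\log^2(n/m).
\end{aligned}
\end{equation}
For a white noise $W$ on $\R$, we denote by $\zeta_n$ the continuous version of the Gaussian process $x\mapsto W(\gamma_{n,x})$ on $\Delta$. Lastly, $\C_N$ is the partition of $\Delta$ into $\lceil1/b_N\rceil$ intervals of equal length, called \emph{cells}. Note that $|\C_N|\le Ce^{a_N^2/2}$.

\subsection{Proofs of main results}

\subsubsection{Proof of Theorem \ref{Tlow}}

Let $(U_t)$ be i.i.d. with density $f$, and let $\F_t=\sigma\{U_s,s\le t\}$. Step 5 shows that this is also the natural filtration of the process we construct. Fix a compact interval $\Delta'$ which contains $\Delta$ in its interior and on which $f>0$. By continuity, $P(U_0\notin\Delta')>0$. Let $\phi(y)=(1-|y|)_+$, and let $\chi$ be a fixed continuous probability density supported in $\Delta$.

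Four constants $C_1$, $u_0\ge2$, $C_3\ge1$ and $\theta>0$ will be chosen, in this order. They do not depend on $\Lambda$ or on the stage $k$.

\medskip\noindent{\it Step 1: the construction.}
We define processes $X^{(0)}=U,X^{(1)},\dots$, disjoint Borel sets $O_1,O_2,\dots$ outside $\Delta'$, and integers $1=\mu_0\le\mu_1\le\cdots$, with the following properties.
\begin{enumerate}
\item[(P1)] $X^{(k)}_t$ is a fixed function of $(U_{t-\mu_k},\dots,U_t)$, and $U_t$ is a fixed function of $(X^{(k)}_{t-\mu_k},\dots,X^{(k)}_t)$.
\item[(P2)] $X^{(k)}_t=U_t$ unless $U_{t-1}\in O_1\cup\dots\cup O_k$ and $U_t\in\Delta'$, in which case $X^{(k)}_t\in\Delta'$.
\item[(P3)] The conditional density $f^{(k)}_t$ of $X^{(k)}_t$ given $\F_{t-1}$ is continuous, has mean $f$, and satisfies $|f^{(k)}_t-f|\le\delta f$.
\end{enumerate}

Suppose that $X'=X^{(k-1)}$ has been built. Write $\mu=\mu_{k-1}$, and let $S'$ denote the sums $S$ computed from $X'$. Every requirement imposed below on $n=n_k$ holds for all large $n$, the earlier stages being fixed. We may therefore take $n_k\in\mathcal N$ and $n_k>n_{k-1}$, where $n_0=1$. Put $a=a_n$, $b=b_n$, $\C=\C_{\lceil n/2\rceil}$ and
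$$p=p_k=n^{-1/10},\qquad \eta=\frac{C_1a}{\sqrt{nb}}.$$
For $0\le i\le k$, let
$$u_i=2^iu_0,\qquad \tau_i=2^i\Big\lceil\frac{u_0n}{a^2}\Big\rceil,\qquad \lambda_i=\min\Big\{\log\frac2\delta,\ \frac{\theta\Lambda}{u_i}\Big\}.$$
We require $\tau_0$ to be at least twice every $\tau_i$ of the earlier stages.

Choose Borel sets $O_k,Q_0,\dots,Q_k$, disjoint from one another, from $\Delta'$ and from the sets of the earlier stages, such that
$$P(U_0\in O_k)=p,\qquad P(U_0\in Q_i)=\lambda_i/\tau_i .$$
This is possible if we require their total probability to be at most $2^{-k}P(U_0\notin\Delta')$.

For $s\in\Z$ and $0\le i\le k$, let $\ell_i=n-4\tau_i$ and
$$J=[s-\ell_i,\,s-1],\qquad J^\circ=\{t\in J:U_{t-1}\notin O_k\}.$$
Let $\hat x_{s,i}$ be the smallest point of $\Delta$ at which $S'_{n,J^\circ}$ is maximal. A cell $I\in\C$ is called \emph{frequent} (for $i$) if $P(\hat x_{s,i}\in I)>C_3/|\C|$. There are at most $|\C|/C_3$ frequent cells. The pair $(s,i)$ is \emph{eligible} if $\hat x_{s,i}$ is not in a frequent cell and $U_r\notin Q_i$ for all $s-\tau_i/\log n\le r<s$. Put
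$$\psi_{s,i}(y)=\I\{(s,i)\text{ is eligible}\}\,\Big(\phi\Big(\frac{y-\hat x_{s,i}}b\Big)-b\chi(y)\Big).$$
This function is $\F_{s-1}$-measurable, continuous, supported in $\Delta'$ and of integral zero. Since only boundedly many cells lie within distance $b$ of a given $y$,
\begin{equation}\label{psi}
|\psi_{s,i}(y)|\le C,\qquad E|\psi_{s,i}(y)|\le CC_3\,b .
\end{equation}

With the tent functions $w_i(r)=(2\tau_i-|r-2\tau_i|)_+$, define
$$V_t=\eta\sum_{i=0}^k\sum_{s\in\Z}\I\{U_s\in Q_i\}\,w_i(t-s-1)\,\psi_{s,i},\qquad c_t=V_t-V_{t-1}.$$
Both are $\F_{t-2}$-measurable. For each $i$, the times $s$ that contribute are more than $\tau_i/\log n$ apart. Hence $V_t$ has $O(\log n)$ nonzero terms and $\sup_y|c_t(y)|=O(\eta\log n)$. As $nb\ge\sqrt n$, we have, for large $n$,
\begin{equation}\label{small}
|c_t|\le p\,\delta f .
\end{equation}

If $U_{t-1}\notin O_k$ or $U_t\notin\Delta'$, put $X^{(k)}_t=X'_t$. Otherwise $X'_t=U_t\in\Delta'$, and we let $X^{(k)}_t$ be the image of $U_t$ under the increasing bijection of $\Delta'$ that carries the measure $f\,dy$ to $(f+c_t/p)\,dy$. Then
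$$f^{(k)}_t=f^{(k-1)}_t+p^{-1}\I\{U_{t-1}\in O_k\}\,c_t ,$$
and $f_t^{(k-1)}=f$ when the indicator equals $1$.

Property (P2) is clear. Property (P3) follows from (\ref{small}), because $U_{t-1}$ is independent of $c_t$ and $Ec_t=0$ by stationarity. The first half of (P1) holds by construction. For the second half, the process $X^{(k)}$ reveals the events $\{U_r\in O_k\}$ and $\{U_r\in Q_i\}$, and the values $X'_r$ at the times with $U_{r-1}\notin O_k$. Finitely many of these, with $r<t$, determine $c_t$. We can therefore invert the bijection and recover $X'_t$, and then $U_t$.

\medskip\noindent{\it Step 2: the contribution of stage $k$ to (A3).}
For any $m\in\N$,
\begin{equation}\label{dec}
\sum_{t=1}^m\big(f_t^{(k)}-f_t^{(k-1)}\big)=V_m-V_0+M_m,\qquad M_m=\sum_{t=1}^m\Big(\frac{\I\{U_{t-1}\in O_k\}}p-1\Big)c_t .
\end{equation}
The terms of $M_m(y)$ are martingale differences. By (\ref{small}), for large $n$,
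\begin{equation}\label{Mm}
\|M_m(y)\|_2\le\sqrt{mp}\,\sup f\le2^{-k-1}\sqrt{\Lambda m}.
\end{equation}

The coefficient $w_i(m-s-1)-w_i(-s-1)$ is at most $\min(m,2\tau_i)$ in absolute value, and it vanishes outside a set $\mathcal S_i$ of at most $8\tau_i$ values of $s$. Moreover,
$$E\Big(\sum_{s\in\mathcal S_i}\I\{U_s\in Q_i\}\,|\psi_{s,i}(y)|\Big)^2\le CC_3\,b\,(\lambda_i+\lambda_i^2).$$
To see this, bound $|\psi_{s',i}(y)|$ by $C$ in the term with indices $s\le s'$, use the independence of $\psi_{s,i}$ from $(U_r)_{r\ge s}$, and apply (\ref{psi}). Now $\eta^2b=C_1^2a^2/n\le2C_1^2u_i/\tau_i$ and $\lambda_iu_i\le\theta\Lambda$. Therefore
\begin{equation}\label{Vm}
\|V_m(y)-V_0(y)\|_2\le CC_1\Big(C_3\Big(1+\log\frac2\delta\Big)\theta\Lambda\Big)^{1/2}\ \sum_{i=0}^k\frac{\min(m,\tau_i)}{\sqrt{\tau_i}} .
\end{equation}

\medskip\noindent{\it Step 3: the effect of stage $k$ on the estimator.}
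Fix $i\le k$ and write $u,\tau,\lambda,\ell$ for $u_i,\tau_i,\lambda_i,\ell_i$. Let $n-\tau\le m\le n$, and let $s$ belong to
$$\mathcal S=\{s:\tau\le m-s-1<2\tau\}.$$
Then $J\subset[\tau,m-\tau]$. In Steps 3 and 4, limits are taken as $n\to+\infty$ with $k$ and $X'$ fixed, and they are uniform in $m$ and $s$. Note that $a^2\tau/n\to u$. The quantities $S$, $Z_m$ and $T_m$ refer to $X^{(k)}$.

Consider
$$x\mapsto\frac1{\sqrt m}\sum_{t=1}^m\I\{U_{t-1}\in O_k\}\big(g_{m,x}(X_t^{(k)})-\langle g_{m,x},f_t^{(k)}\rangle\big).$$
By Lemma \ref{Lker} a), this function is Lipschitz with constant $Cn^{5/4}$. For fixed $x$ it is a martingale with increments bounded by $Cn^{-1/4}$. Its predictable variation is at most $Cp$ on the event that at most $2np$ indicators equal $1$, and this event has probability tending to $1$. By Freedman's inequality (\cite{Freedman}), the probability that this event occurs and the martingale exceeds $n^{-1/40}$ in absolute value is at most $2\exp(-cn^{1/20})$. A grid of mesh $n^{-2}$ then shows that the supremum over $\Delta$ is $o_P(1/a)$.

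The same argument applies to $X'$, whose conditional density is $f$ when $U_{t-1}\in O_k$, and to sums over $J$ with the kernel $g_{n,x}$. In addition, $\sup_xm^{-1/2}|\langle g_{m,x},M_m\rangle|\le Cm^{-1/2}|M_m|_2=O_P(\sqrt p)$ by (\ref{Mm}). Using (\ref{dec}) and (\ref{bias}), we obtain
\begin{equation}\label{e1}
\|S'_{n,J}-S'_{n,J^\circ}\|_\Delta=o_P(1/a),
\end{equation}
\begin{equation}\label{e2}
\sup_{x\in\Delta}\big|Z_m(x)-S'_{m,]0,m]}(x)-m^{-1/2}\langle g_{m,x},V_m-V_0\rangle\big|=o_P(1/a).
\end{equation}

\medskip\noindent{\it Step 4: the probability of a large maximum.}
Write $\hat x=\hat x_{s,i}$ and $J'=\,]0,m]\setminus[s-\ell-\mu,\,s+\mu]$. Let $\mathcal E_s$ be the event that $(s,i)$ is eligible and
\begin{equation}\label{Es}
S'_{m,J}(\hat x)\ge a-\frac{C_2u}a,\qquad S'_{m,J'}(\hat x)\ge-\frac ua,\qquad \frac{\langle g_{m,\hat x},|V_0|\rangle}{\sqrt m}\le\frac ua ,
\end{equation}
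where $C_2$ is specified below. By (P1), $\mathcal E_s$ is determined by $(U_r)_{r\ne s}$. We claim that $P(\mathcal E_s^c)\le\delta^2/8$ for large $n$.

The variables $f^{(k-1)}_t(y)-f(y)$ are uniformly bounded, centred and $\mu$-dependent. So Lemma \ref{Lcoup} d) applies to $X'$, with exponent $4$, $N=\lceil n/2\rceil$ and the single block $J$. With one white noise, and uniformly on $\Delta$,
$$S'_{n,J}=\sqrt{\ell/n}\ \zeta_n+o_P(1/a),\qquad S'_{m,J}=\sqrt{\ell/m}\ \zeta_m+o_P(1/a).$$
By (\ref{e1}), $\zeta_n(\hat x)\ge\max_\Delta\zeta_n-o_P(1/a)$. Lemma \ref{Lgauss} a) gives
$$P\big(\zeta_n(\hat x)<a-u_0/a\big)\le\exp(-e^{u_0-1}/2)+o(1).$$
By Lemma \ref{Lgauss} b), $\zeta_n$ reaches the level $a-u_0/a$ in a frequent cell with probability at most $Ce^{u_0}/C_3$. The other condition for eligibility fails with probability at most $\lambda/\log n$.

By (\ref{cov}) and Lemma \ref{Lgauss} d), applied with $\sigma=2\tau/n$, we have $\|\zeta_m-\zeta_n\|_\Delta\le Cu/a$ with probability tending to $1$. Also $\sqrt{\ell/m}\ge1-4\tau/n$. Hence, outside an event of probability $o(1)$, the inequality $\zeta_n(\hat x)\ge a-u_0/a$ implies the first inequality of (\ref{Es}), with a constant $C_2$ depending only on $f,\Delta,\alpha$.

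The point $\hat x$ is a function of $(U_{s-\ell-\mu},\dots,U_{s-1})$. It is therefore independent of $S'_{m,J'}$, and also of $V_0$ once $\tau>\mu$. The set $J'$ consists of two intervals and has at most $4\tau$ elements. For fixed $x$, the martingale part of $S'_{m,J'}(x)$ has variance at most $C\tau/n$, and its predictable part has second moment $O(b\tau/n)$. By Chebyshev's inequality, the second inequality of (\ref{Es}) fails with probability at most $C/u_0+o(1)$. Finally, (\ref{psi}) gives $\sup_yE|V_0(y)|=O(\eta bn/a^2)$, and $\int g_{m,x}\le C\sqrt b$. So the third quantity in (\ref{Es}) has mean $O(b/a)$.

Altogether,
$$P(\mathcal E_s^c)\le\exp(-e^{u_0-1}/2)+\frac C{u_0}+\frac{Ce^{u_0}}{C_3}+o(1).$$
The claim follows by taking $u_0$, and then $C_3$, large in terms of $\delta$.

Suppose now that $U_s\in Q_i$ and that $\mathcal E_s$ holds. The terms of $V_m$ involving $\phi$ are nonnegative, and the one indexed by $(s,i)$ has coefficient at least $\eta\tau$. By Lemma \ref{Lker} b), for a constant $c_0>0$ depending only on $f,\Delta,\alpha$,
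$$\frac{\langle g_{m,\hat x},V_m\rangle}{\sqrt m}\ge\frac{\eta\tau\sqrt b}{\sqrt n}\,\big(c_0-O(b\log n)\big)\ge\big(c_0C_1-o(1)\big)\frac ua .$$
We take $C_1=(C_2+5)/c_0$. The $2\mu+1$ times of $]0,m]$ outside $J\cup J'$ contribute $O((nb)^{-1/2})$ to $S'_{m,]0,m]}$. So, unless the left side of (\ref{e2}) exceeds $1/a$, we get $Z_m(\hat x)\ge a+2u/a$ for large $n$. As $a/2<a_m\le a$, this implies $T_m>u$.

The probability that $U_s\in Q_i$ for some $s\in\mathcal S$ is at least $1-e^{-\lambda}$. By independence, $\sum_{s\in\mathcal S}P(U_s\in Q_i,\ \mathcal E_s^c)\le\lambda\delta^2/8$. Moreover $1-e^{-\lambda}\ge\lambda e^{-\lambda}\ge\lambda\delta/2$. Hence, for large $n$, for all $i\le k$ and all $m\in[n-\tau_i,n]$,
\begin{equation}\label{stage}
P(T_m>u_i)\ge1-e^{-\lambda_i}-\frac{\lambda_i\delta^2}4\ge\Big(1-\frac\delta2\Big)(1-e^{-\lambda_i})\ge\min\Big\{1-\delta,\ \frac{\delta\theta\Lambda}{4u_i}\Big\}.
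\end{equation}

\medskip\noindent{\it Step 5: the limit process.}
As a last requirement on $n_k$, let $p_k\le2^{-k}/(n_{k-1}+\mu_{k-1}+1)$. Put $X_t=X_t^{(k)}$ if $U_{t-1}\in O_k$, and $X_t=U_t$ if $U_{t-1}$ lies in no $O_k$. Then $X_t$ is a fixed function of $(U_t,U_{t-1},\dots)$, so $X$ is stationary and ergodic. Furthermore,
\begin{equation}\label{agree}
P\big(X_t=X_t^{(k)}\text{ for all }-\mu_k\le t\le n_k\big)\ge1-2^{-k}.
\end{equation}
By (P1), $U_0$ is thus a limit in probability of functions of $\{X_s,s\le0\}$. Hence $(\F_t)$ is the natural filtration of $X$, up to null sets.

The conditional density $f_t$ equals $f_t^{(k)}$ if $U_{t-1}\in O_k$, and $f$ if $U_{t-1}$ lies in no $O_k$. It is continuous, satisfies $|f_t-f|\le\delta f$, and has mean $f$ by dominated convergence. So the marginal density is $f$ and (A2) holds. Condition (A4) follows from the ergodic theorem for bounded random elements of the separable Banach space $C_0(\R)$ (cf. Krengel (\cite{Krengel}), Section 4.2).

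The numbers $\tau_i$ of all the stages form a sequence in which each term is at least twice the preceding one. The sum of $\min(m,\tau)/\sqrt\tau$ over this sequence is at most $C\sqrt m$. Summing (\ref{dec}) over $k$ and using (\ref{Mm}) and (\ref{Vm}), we obtain $\|H_m(y)\|_2\le\sqrt{\Lambda m}$, provided $\theta$ is small in terms of $\delta$, $C_1$ and $C_3$. This is (A3).

Given $z\ge1$, let $i$ be the least index with $u_i\ge z$, so that $u_i\le u_0z$. For large $k$, the number $\tau_i$ of stage $k$ is at least $zn_k/\log n_k$, because $\alpha<1$. The theorem follows from (\ref{stage}) and (\ref{agree}), with $c_\delta=\delta\theta/(4u_0)$. \hfill$\square$

\subsubsection{Proof of Theorem \ref{Tup}}

We apply Lemma \ref{Lloc} with $L=1$ and $N=n$, and we work on the event described there.

Take $u=12z$. If $T_n>z$, the cell where the maximum is attained satisfies the first alternative in (\ref{alt}). Then $T_n^0>z-u/128-2/u>z/2$. By Lemma \ref{Lgauss} a),
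$$\limsup_{n\to+\infty}P(T_n>z)\le e^{-z/2}+\omega(12z),$$
which is the stated bound.

Now let $u\ge12$ be arbitrary. If $T_n^0>-u/64$, the cell where $T_n^0$ is attained satisfies the first alternative, and so $T_n\ge-u$. Hence $\limsup_nP(T_n<-u)\le\omega(u)+G(-u/64)$, which tends to $0$ as $u\to+\infty$. This proves tightness. \hfill$\square$

\subsubsection{Proof of Theorem \ref{Texc}}

Put $a=a_N$ and choose $u\ge12$ such that
$$\omega(u)+G(-u/64)+3/u<\eps/4 .$$
We shall find $L$ and $\sigma$ such that, for large $N$, any integers $N\le n_1<\dots<n_L\le2N$ with gaps at least $\sigma N/a^2$ include one with $d_{n_l}\le\eps$. A maximal subset of $\{n\in[N,2N]:d_n>\eps\}$ with such gaps then has fewer than $L$ points, and the intervals of length $2\sigma N/a^2$ centred at these points cover the whole set. Enlarging $L$ gives the theorem.

Apply Lemma \ref{Lloc} to $n_1,\dots,n_L$, and define the random sets of cells
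$$\T_0=\{I:B(I)>1/u\},\qquad \mathcal L_l=\{I:T^0_{n_l}(I)>-u\}.$$
The set $\T_0$ does not depend on $l$, and $E|\T_0|\le C\Lambda u^3$. Choose $L$ such that $C\Lambda u^3/L\le\eps/4$. By Lemma \ref{Lgauss} b), $E|\mathcal L_l|\le Ce^u$.

Let $l<l'$. The set $\mathcal L_l$ is independent of the white noises of the blocks contained in $]-n_{l'},-n_l]$. These blocks carry a fraction $1-n_l/n_{l'}\ge\sigma/(2a^2)$ of the variance of $\zeta^*_{n_{l'}}$. If $\sigma\ge16u$, Lemma \ref{Lgauss} c) and the inequality $a_{n_{l'}}\ge a$ give
$$P(\mathcal L_l\cap\mathcal L_{l'}\ne\emptyset)\le Ce^{-\sigma/8}+Ce^{u-\sigma/256}.$$
Choose $\sigma$ so large that $\mathcal L_1,\dots,\mathcal L_L$ are pairwise disjoint with probability at least $1-\eps/4$. When they are disjoint, at most $|\T_0|$ of them meet $\T_0$. Averaging over $l$, we find an index with
$$P(\mathcal L_l\cap\T_0\ne\emptyset)\le\eps/4+E|\T_0|/L\le\eps/2 .$$

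Let $n=n_l$. Suppose that the event of Lemma \ref{Lloc} holds, that $\mathcal L_l\cap\T_0=\emptyset$ and that $T_n^0>-u/64$. A cell of $\T_0$ has $T_n^0(I)\le-u$, and hence $T_n(I)\le-u/64$ under either alternative in (\ref{alt}). So every cell satisfies $|T_n(I)-T_n^0(I)|\le3/u$ or $\max\{T_n(I),T_n^0(I)\}\le-u/64$. It follows that $|T_n-T_n^0|\le3/u$.

The distribution function of $T_n^0$ converges uniformly to $G$, and $G$ is $1$-Lipschitz. Therefore
$$d_n\le\eps/2+\omega(u)+G(-u/64)+3/u+o(1)\le\eps$$
for large $N$. \hfill$\square$

\subsubsection{Proof of Corollary \ref{Cor}}

We use Theorem \ref{Tlow} with $\delta=\frac12$. In a), the lower bound follows from that theorem when $\beta<\frac12$. The upper bound follows from Theorem \ref{Tup} with $z=2C\Lambda/\beta$, since $Ce^{-z/2}\le\beta/2$ for small $\beta$.

Next, fix $z\ge1$ such that $2\eps_z:=\min\{\frac12,c_{1/2}\Lambda/z\}-e^{-z}$ is positive; every large $z$ qualifies. For the process of Theorem \ref{Tlow} and large $k$,
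\begin{equation}\label{bad}
P(T_m>z)>1-G(z)+\eps_z\qquad\text{whenever}\quad n_k-zn_k/\log n_k\le m\le n_k .
\end{equation}
This gives the second assertion of b). The first follows by summing Theorem \ref{Texc} over dyadic ranges.

For c), Theorem \ref{Texc} with $N=\lceil n/2\rceil$ gives, for every $\eps>0$,
$$\sup_{z}|P(T_{\nu_n}\le z)-G(z)|\le E\,d_{\nu_n}\le\eps+O\Big(\frac n{(r_n+1)\log n}\Big).$$
This proves sufficiency. If $r_n\log n/n$ does not tend to $+\infty$, the set $\mathcal N=\{n:r_n\le zn/\log n\}$ is infinite for all large $z$. With this choice of $\mathcal N$, (\ref{bad}) shows that $T_{\nu_n}$ does not converge in law to $G$. \hfill$\square$

\subsection{Auxiliary results}

\begin{lemma}\label{Lker}
For large $n$, with $b=b_n$, and for all $x\in\Delta$ and $y\ge0$:
\begin{enumerate}
\item[a)] $g_{n,x}(y)+b\,|\partial_xg_{n,x}(y)|\le Cb^{-1/2}e^{-c|y-x|/b}$;
\item[b)] $g_{n,x}(y)\ge cb^{-1/2}$ if $|y-x|\le b$;
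\item[c)] $|g_{n,x}\sqrt f-\gamma_{n,x}|_2\le C\sqrt b$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $h=h_n$, $y>0$, $r=y/x$ and $\Xi=\frac xh(r-1-\log r)$. Stirling's formula and the expansion of the digamma function give, uniformly in $x$ and $y$,
$$K_{n,x}(y)=\frac{1+O(h)}{b\sqrt{2\pi x}}\,e^{-\Xi},\qquad \partial_x\log K_{n,x}(y)=\frac{\log r}h+O(1).$$
Since $r-1-\log r\ge c\min\{(r-1)^2,|r-1|\}$, we have $\Xi\ge c(|y-x|/b-1)$. Since also $r-1-\log r\ge c\min\{\log^2r,|\log r|\}$, we have $|\log r|/b\le C(\sqrt\Xi+\Xi)$. This proves a). Part b) holds because $\Xi\le C$ when $|y-x|\le b$.

For $|y-x|\le b\log^2n$, both $\Xi$ and $(v(y)-v(x))^2/(2b^2)$ equal $(y-x)^2/(2xh)+O(b\log^6n)$. The factors in front of the exponentials in $g_{n,x}\sqrt f$ and in $\gamma_{n,x}$ both equal $b^{-1/2}(\pi x)^{-1/4}(1+O(b\log^2n))$. So the ratio of the two functions is $1+O(b\log^6n)$ on this range. Outside it, both have $L^2$ norm $O(e^{-c\log^2n})$. This proves c).
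\end{proof}

\begin{lemma}\label{Lgauss}
Let $N$ be large, $N\le n\le2N$ and $a=a_N$.
\begin{enumerate}
\item[a)] As $n\to+\infty$, $P(a_n(\|\zeta_n\|_\Delta-a_n)\le z)\to G(z)$ and $P(a_n(\max_\Delta\zeta_n-a_n)\le z)\to\exp(-e^{-z}/2)$.
\item[b)] $P(\|\zeta_n\|_I\ge z)\le Ce^{-z^2/2}$ for all $I\in\C_N$ and $z>0$.
\item[c)] Let $\zeta=\sqrt{1-\eps}\,\zeta'+\sqrt\eps\,\zeta''$, where $0<\eps<1$ and $\zeta',\zeta''$ are distributed as $\zeta_n$. Let $\T\subset\C_N$ be a random set independent of $\zeta''$. If $0<u\le a^2\eps$, then
$$P\Big(\|\zeta\|_I>a-\frac u{8a}\ \text{ for some }I\in\T\Big)\le Ce^{-u/4}+Ce^{-u/128}\,E|\T| .$$
\item[d)] Let $x\mapsto\varphi_x$ be an $n$-Lipschitz map from $\Delta$ to $L^2(\R)$ with $|\varphi_x|_2\le\sigma$, where $\sigma\ge1/n$. Then $\sup_x|W(\varphi_x)|$ has mean at most $C\sigma\sqrt{\log n}$, and it exceeds $(C+1)\sigma\sqrt{\log n}$ with probability at most $n^{-1/2}$.
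\end{enumerate}
\end{lemma}

\begin{proof}
By (\ref{cov}), in the variable $s=v(x)/b_n$ the process $\zeta_n$ is stationary with covariance $e^{-s^2/4}$, on an interval of length $2(\sqrt{x_1}-\sqrt{x_0})/b_n$. By Rice's formula, it has on average $e^{-z^2/2}/(2\sqrt2\,\pi)$ upcrossings of the level $z$ per unit length. Cells have bounded length in this variable, which gives b).

The mean total number of upcrossings of $a_n+z/a_n$ tends to $e^{-z}/2$. For a smooth stationary Gaussian process whose covariance is $o(1/\log s)$, the probability that the maximum stays below the level then tends to $\exp(-e^{-z}/2)$, and the maximum and minimum are asymptotically independent (cf. Leadbetter et al. (\cite{LLR}), Sections 8.2 and 11.1). This gives a).

For c), note that $(1-\eps/4)^2/(1-\eps)\ge1+\eps/2$. By b) and the bound $|\C_N|\le Ce^{a^2/2}$,
$$P\big(\sqrt{1-\eps}\,\|\zeta'\|_\Delta>a(1-\eps/4)\big)\le Ce^{-a^2\eps/4}.$$
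By b) and independence, $\sqrt\eps\,\|\zeta''\|_I>a\eps/8$ for some $I\in\T$ with probability at most $Ce^{-a^2\eps/128}E|\T|$. Outside these two events, $\|\zeta\|_I\le a-a\eps/8$ for all $I\in\T$.

Part d) follows from Dudley's entropy bound and the Gaussian concentration inequality (cf. Gin\'e and Nickl (\cite{GN}), Chapter 2).
\end{proof}

\begin{lemma}\label{Lcoup}
Assume (A1) to (A3). There is $\kappa>0$, depending only on $\alpha$, such that the following holds for large $N$. Consider finitely many disjoint time intervals, called blocks, each with at most $2N$ elements. On an enlarged probability space, one can attach to each block $J$ a white noise $W_J$ and variables $A_J(I)\ge0$, $I\in\C_N$, with these properties.
\begin{enumerate}
\item[a)] $W_J$ is independent of the family of all $(W_{J'},A_{J'})$ with $J'$ earlier than $J$.
\item[b)] $E\sum_IA_J(I)^2\le C\Lambda|J|/N$.
\item[c)] For $N\le n\le2N$, put $\zeta_{n,J}(x)=\sqrt{|J|/n}\ W_J(\gamma_{n,x})$. There is $\rho_{n,J}\ge0$ with $E\rho_{n,J}\le N^{-\kappa}$ such that
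$$\|S_{n,J}-\zeta_{n,J}\|_I\le A_J(I)+\rho_{n,J},\qquad I\in\C_N .$$
\item[d)] If $\sup_y\|H_m(y)\|_p=O(\sqrt m)$ for some $p>2$, then $E\max_IA_J(I)=O(b_N^{1/2-1/p})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(\xi_t)$ be standard exponential variables. Give each block a unit Poisson process $\Pi'$ on $[0,+\infty[^2$, a uniform variable and a white noise. All these objects are independent of one another and of the data. Let $\mathcal H_t$ be generated by $\F_t$, by $(\xi_r)_{r\le t}$ and by the objects of the blocks that end at or before $t$. Given $\mathcal H_{t-1}$, the pair $(X_t,\xi_t)$ has density $f_t(y)e^{-r}$. We treat one block, which we take to be $J=\,]0,m]$, and we write $b=b_N$.

\noindent{\it A Poisson process.} This is the soft local time construction of \cite{PT}. Put
$$\Theta_t=\sum_{r=1}^t\xi_rf_r,\qquad \Sigma_t=\{(y,z):\Theta_{t-1}(y)<z\le\Theta_t(y)\}.$$
Let $\Pi$ consist of the points $\pi_t=(X_t,\Theta_t(X_t))$, $t\in J$, and of the points of $\Pi'$ above the graph of $\Theta_m$. For a bounded function $\varphi$ on $[0,+\infty[^2$, put
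$$\bar\varphi(r)=\int f_t(y)\,\varphi\big(y,\Theta_{t-1}(y)+rf_t(y)\big)\,dy .$$
Then $E(\varphi(\pi_t)\mid\mathcal H_{t-1},\xi_t)=\bar\varphi(\xi_t)$ and $\int_{\Sigma_t}\varphi=\int_0^{\xi_t}\bar\varphi$.

Let $\varphi\ge0$ have bounded support, and put $q=\overline{e^{-\varphi}}$, which is bounded away from $0$. Then
$$E\Big(\exp\Big(-\varphi(\pi_t)+\int_{\Sigma_t}(1-e^{-\varphi})\Big)\,\Big|\,\mathcal H_{t-1}\Big)=\int_0^\infty q(r)\,e^{-\int_0^rq}\,dr=1 .$$
Integrating out $\Pi'$, and then using this identity for $t=m,\dots,1$, we find that the Laplace functional of $\Pi$ given $\mathcal H_0$ is $\exp(-\int(1-e^{-\varphi}))$. Thus $\Pi$ is a unit Poisson process independent of $\mathcal H_0$. Let $\Pi_0$ be the projection on the $y$-axis of its points below the graph of $mf$. It is a Poisson process with intensity $mf$.

\noindent{\it The coupling error.} For bounded $g\in L^2$, define $R(g)$ by
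\begin{equation}\label{four}
\sum_{t\in J}\big(g(X_t)-\langle g,f\rangle\big)=\big(\Pi_0(g)-m\langle g,f\rangle\big)+\langle g,\hat H\rangle+\langle g,f\rangle\sum_{t\in J}(\xi_t-1)+R(g),
\end{equation}
where $\hat H=\sum_{t\in J}\xi_t(f_t-f)$. By (A3), used for the lengths $m$ and $1$,
\begin{equation}\label{Hhat}
\|\hat H(y)\|_2^2=\|H_m(y)\|_2^2+m\|H_1(y)\|_2^2\le2\Lambda m .
\end{equation}
We have $R(g)=R_1-R_2$, where $R_1$ and $R_2$ are the integrals of $g(y)$, with respect to $\Pi$ minus Lebesgue measure, over $\{mf(y)<z\le\Theta_m(y)\}$ and $\{\Theta_m(y)<z\le mf(y)\}$ respectively. Only $\Pi'$ has points in the second region, so $ER_2^2=E\int g^2(mf-\Theta_m)_+$.

With $\varphi(y,z)=g(y)\I\{z>mf(y)\}$, we have $R_1=\sum_te_t$, where $e_t=\varphi(\pi_t)-\int_{\Sigma_t}\varphi$. Put $\Phi(r)=\int_0^r\bar\varphi$. Integration by parts gives
$$E(e_t\mid\mathcal H_{t-1})=\int_0^\infty e^{-r}(\bar\varphi-\Phi)\,dr=0,$$
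$$E(e_t^2\mid\mathcal H_{t-1})=\int_0^\infty e^{-r}\big(\overline{\varphi^2}-2\bar\varphi\Phi+\Phi^2\big)dr=\int_0^\infty e^{-r}\,\overline{\varphi^2}\,dr=E\Big(\int_{\Sigma_t}\varphi^2\,\Big|\,\mathcal H_{t-1}\Big).$$
Hence $ER_1^2=E\int g^2(\Theta_m-mf)_+$. Since $\Theta_m-mf=\hat H+f\sum(\xi_t-1)$, (\ref{Hhat}) yields
$$ER(g)^2\le C(1+\sqrt\Lambda)\sqrt m\,|g|_2^2 .$$
Apply this to $g_{n,x}$ and $\partial_xg_{n,x}$, and use Lemma \ref{Lker} a) together with the inequality $\|\psi\|_\Delta^2\le C\int_\Delta(\psi^2/b+b\,\psi'^2)$. We get
$$E\sup_xn^{-1}R(g_{n,x})^2=O\big(N^{-1/2}b^{-1}\big)=O\big(N^{-(1-\alpha)/2}\big).$$
For $g=g_{n,x}$, the third term in (\ref{four}), divided by $\sqrt n$, has expected supremum $O(\sqrt b)$.

\noindent{\it The Gaussian part.} Let $F$ be the distribution function of $f$. The Koml\'os--Major--Tusn\'ady approximation for the Poisson process (\cite{KMT}; cf. Ethier and Kurtz (\cite{EK}), Section 7.5) provides a Brownian motion $\mathsf B$ with
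$$E\sup_y\big|\Pi_0([0,y])-mF(y)-\mathsf B(mF(y))\big|\le C\log(m+1).$$
We realize $\mathsf B$ as a function of $\Pi_0$ and of the uniform variable of the block. The map $\psi\mapsto m^{-1/2}\int_{\{f>0\}}\psi f^{-1/2}\,d\mathsf B(mF)$ is a white noise on $\{f>0\}$. We complete it on $\{f=0\}$ with the white noise of the block, and call the result $W_J$. It is $\mathcal H_m$-measurable and independent of $\mathcal H_0$.

The function $g_{n,x}$ is unimodal, so its total variation is at most $Cb^{-1/2}$. By integration by parts,
$$E\sup_xn^{-1/2}\big|\Pi_0(g_{n,x})-m\langle g_{n,x},f\rangle-\sqrt m\,W_J(g_{n,x}\sqrt f)\big|\le\frac{C\log N}{\sqrt{Nb}} .$$
By Lemmas \ref{Lker} and \ref{Lgauss} d), $E\sup_x|W_J(g_{n,x}\sqrt f-\gamma_{n,x})|\le C\sqrt{b\log N}$. Each of the four errors estimated so far is bounded in mean by a negative power of $N$. Together they form $\rho_{n,J}$.

\noindent{\it The drift.} Let $x_I$ be the midpoint of the cell $I$. By Lemma \ref{Lker} a) and the Cauchy--Schwarz inequality, for all $N\le n\le2N$,
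$$\sup_{x\in I}\ n^{-1}\langle g_{n,x},\hat H\rangle^2\le\frac CN\int e^{-c|y-x_I|/b}\,\hat H(y)^2\,dy=:A_J(I)^2 .$$
This proves c). The variables $A_J(I)$ are $\mathcal H_m$-measurable, which gives a), and (\ref{Hhat}) gives b).

Under the hypothesis of d), Burkholder's inequality for $\sum(\xi_t-1)(f_t(y)-f(y))$ gives $\sup_y\|\hat H(y)\|_p=O(\sqrt m)$. By Minkowski's inequality, $EA_J(I)^p=O(b^{p/2})$. Summing over the cells proves d).
\end{proof}

The last lemma says that only the drift of the last $O(n/\log n)$ observations can affect the maximum. By stationarity, we may compute $Z_n$ from $X_{-n+1},\dots,X_0$, so that samples of different sizes end at the same time. Put $T_n(I)=a_n(\|Z_n\|_I-a_n)$.

\begin{lemma}\label{Lloc}
Assume (A1) to (A3), and fix $u\ge12$ and $L\in\N$. Let $N$ be large and $N\le n_1<\dots<n_L\le2N$. One can apply Lemma \ref{Lcoup} to blocks such that each $]-n_l,0]$ is a union of blocks and the following holds. For $n\in\{n_1,\dots,n_L\}$, put
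$$\zeta^*_n=\sum_{J\subset]-n,0]}\zeta_{n,J},\qquad T^0_n(I)=a_n(\|\zeta^*_n\|_I-a_n),\qquad T_n^0=\max_{I\in\C_N}T_n^0(I).$$
The process $\zeta_n^*$ is distributed as $\zeta_n$. There are variables $B(I)\ge0$, not depending on $n$, with $E\sum_IB(I)^2\le C\Lambda u$. For each such $n$, outside an event of probability at most $\omega(u)+o(1)$, where $\omega(u)=C(\Lambda/u+e^{-u/8})$, every cell $I\in\C_N$ satisfies $B(I)\le u/128$ and
\begin{equation}\label{alt}
|T_n(I)-T_n^0(I)|\le B(I)+\frac2u\qquad\text{or}\qquad\max\{T_n(I),T_n^0(I)\}\le-\frac u{64}.
\end{equation}
The term $o(1)$ is uniform in $n_1,\dots,n_L$ as $N\to+\infty$.
\end{lemma}

\begin{proof}
Put $a=a_N$, $u_j=2^ju$ and $m_j=2^j\lceil uN/a^2\rceil$, so that $u_j\le a^2m_j/N\le2u_j$. Let $j^*$ be the least index with $m_{j^*}\ge N$. Then $u_{j^*}\ge a^2/2$, and $j^*\ge1$ for large $N$. The blocks are
$$J_0=\,]-m_0,0],\qquad J_j=\,]-m_j,-m_{j-1}]\quad(1\le j<j^*),$$
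together with $]-n_1,-m_{j^*-1}]$ and $]-n_l,-n_{l-1}]$, $2\le l\le L$. Their white noises are independent, so $\zeta_n^*$ is distributed as $\zeta_n$.

Fix $n=n_l$. Put $B_j=2aA_{J_j}$ for $j<j^*$, and $B=B_0$. Let $B_{j^*}$ be the sum of $2aA_J$ over the $l$ remaining blocks in $]-n,0]$. By Lemma \ref{Lcoup} b),
$$E\sum_IB_j(I)^2\le C\Lambda u_j,$$
with an extra factor $L$ when $j=j^*$. There are $O(\log N)$ blocks, and $a\le a_n\le2a$. So (\ref{bias}) and Lemma \ref{Lcoup} c) give, with probability $1-o(1)$,
\begin{equation}\label{sumB}
|T_n(I)-T_n^0(I)|\le\sum_{j=0}^{j^*}B_j(I)+\frac1u,\qquad I\in\C_N .
\end{equation}

For $0\le j\le j^*$, the inequality
\begin{equation}\label{g1}
\max_IB_j(I)\le u_j/128
\end{equation}
fails with probability at most $C\Lambda/u_j$. For $1\le j\le j^*$, let $\T_j=\{I:B_j(I)>1/u_j\}$, so that $E|\T_j|\le C\Lambda u_j^3$. By Lemma \ref{Lcoup} a), $\T_j$ is independent of the white noises of $J_0,\dots,J_{j-1}$. These blocks carry a fraction $m_{j-1}/n\ge u_j/(4a^2)$ of the variance of $\zeta_n^*$. By Lemma \ref{Lgauss} c), the statement
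\begin{equation}\label{g2}
T_n^0(I)\le-u_j/32\quad\text{for all }I\in\T_j
\end{equation}
fails with probability at most $Ce^{-u_j/16}+C\Lambda u_j^3e^{-u_j/512}$. For $j=j^*$ these bounds carry the extra factor $L$, but they tend to $0$. The total failure probability is therefore at most $\omega(u)+o(1)$.

Assume (\ref{sumB}), (\ref{g1}) and (\ref{g2}). If $I$ belongs to no $\T_j$, then $\sum_{j\ge1}B_j(I)\le1/u$, and the first alternative in (\ref{alt}) holds. Otherwise, let $j\ge1$ be the largest index with $I\in\T_j$. Then $T_n^0(I)\le-u_j/32$ and $\sum_iB_i(I)\le u_j/64+1/u$. Hence
$$T_n(I)\le-\frac{u_j}{64}+\frac2u\le-\frac u{32}+\frac2u\le-\frac u{64},$$
and the second alternative holds.
\end{proof}

\end{document}
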